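\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Counting Dangling Sets via Connected Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Zhang and Rohe: in expectation, a random graph on $N$ nodes with a sparse periphery has $\Theta(N)$ dangling sets of each fixed size. The idea is to fix a set $U$ of peripheral nodes before sampling the graph, and to count only the paths in $U$ that hang from a node outside $U$. These paths are connected components of the subgraph induced by $U$, so they cannot overlap. One product bounds their expected number from below.

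The original proof uses the giant component theorem, a lemma on overlapping dangling sets, and conditional probability estimates. The proof here uses none of these. It also needs a weaker hypothesis and gives an explicit constant.
\end{abstract}

\section{Introduction}

Spectral clustering uses eigenvectors of the graph Laplacian to look for a cut of small conductance \cite{shi}. In many real networks, such cuts only separate a small piece from the rest \cite{leskovec}, and regularization is a common remedy \cite{amini}. Zhang and Rohe \cite{zhang} traced the difficulty to the following kind of piece.

\begin{definition}\label{def:dangling}
A set $S$ of $g$ nodes is \textbf{$g$-dangling} if it induces a tree and exactly one edge joins it to its complement.
\end{definition}

Such a set has conductance $1/(2g-1)$. The main theorem of \cite{zhang}, Theorem 3.4 there, says that noise alone creates linearly many of them. The proof has to ensure that the sets it counts do not overlap. To do so, it restricts to components with at least $10g$ nodes and proves a lemma that dangling sets in those components are disjoint. It then factors the probability of being dangling into four terms, two of them conditional. The last term is bounded by comparison with a supercritical Erd\H{o}s--R\'enyi graph and its giant component.

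Previous research has counted similar subgraphs in other models. Summing over the possible positions of a tree goes back to Erd\H{o}s and R\'enyi \cite{erdos}. Ducatez and Rivier \cite[Section 3]{ducatez} do this for pendant paths in Erd\H{o}s--R\'enyi graphs of logarithmic mean degree. They view the paths as components of the subgraph on the nodes of low observed degree, and they control overlaps with an estimate on clusters of such nodes. Van de Berg and Van Werde \cite[Lemmas 2.1 and 2.3]{berg} count pendant trees in the giant component, with an overlap lemma of their own. In random intersection graphs, Koval \cite[Section 6]{koval} counts pendant paths whose root lies in a chosen set and whose other nodes lie outside it.

So neither the first moment estimate below nor the separation of a path from its root is new. The contribution of this paper is to observe that, when the separation is fixed in advance, this one estimate gives the whole lower bound of \cite{zhang}, disjointness included. The proof has three steps.
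\begin{enumerate}
\item[1)] A path in $U$ that hangs from a node outside $U$ is a component of the subgraph induced by $U$. Different components are disjoint (Fact \ref{fact:tails}).
\item[2)] There are on the order of $N^{g+1}$ positions for such a path and its root. Each is realized with probability at least a constant times $N^{-g}$. This gives the lower bound in Theorem \ref{thm:main}.
\item[3)] Every dangling set is one side of a bridge, and a graph has fewer than $N$ bridges. This gives the upper bound.
\end{enumerate}

Section \ref{sec:more} recovers two related conclusions of \cite{zhang}, on large components and on small eigenvalues. The main proof does not depend on them. The paper ends with a discussion, and the proofs are in the Appendix.

\section{Notation}

\paragraph{Graph notation}
The graph $G=(V,E)$ is simple and undirected, with $V=\{1,\dots,N\}$. Node $i$ has degree $d_i$. For $S\subset V$, we write $S^c$ for the complement and $G[S]$ for the induced subgraph. An edge, or a pair of nodes, \emph{meets} $S$ if at least one of its ends is in $S$. It \emph{leaves} $S$ if exactly one is.

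\paragraph{Counting notation}
Let $D_g$ be the number of $g$-dangling sets in $G$, and let $M_g$ be the largest size of a pairwise disjoint family of them. Clearly $M_g\le D_g$. The integer $g\ge1$ is fixed while $N\to\infty$.

\paragraph{Spectral notation}
After deleting isolated nodes, let $A$ be the adjacency matrix and $\Delta$ the diagonal matrix of degrees. The eigenvalues of the normalized Laplacian $L=I-\Delta^{-1/2}A\Delta^{-1/2}$ are $\lambda_1\le\lambda_2\le\cdots$.

\section{Tails in the periphery of a random graph}

\subsection{Tails give disjoint dangling sets.}

\begin{definition}\label{def:tail}
Fix $U\subset V$. A \textbf{candidate} is a sequence $(v_0,v_1,\dots,v_g)$ of distinct nodes whose \textbf{root} $v_0$ is outside $U$ and whose \textbf{body} $S=\{v_1,\dots,v_g\}$ is inside $U$. It is a \textbf{tail} if the edges of $G$ that meet $S$ are exactly
\[
v_0v_1,\quad v_1v_2,\quad \dots,\quad v_{g-1}v_g .
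\]
\end{definition}

The next fact holds for every graph and every choice of $U$.

\begin{fact}\label{fact:tails}
The body of a tail is $g$-dangling, and different tails have disjoint bodies.
\end{fact}

\subsection{A sparse periphery has linearly many tails.}

We work with inhomogeneous random graphs, in which each pair $\{i,j\}$ is an edge with probability $p_{ij}$, independently of all other pairs.

\begin{assumption}\label{ass}
There are constants $a,b,\eta>0$, not depending on $N$, and a set $V_p$ of more than $\eta N$ \textbf{peripheral nodes} such that
\[
a/N\le p_{ij}\le b/N \qquad\text{for all } i\in V_p \text{ and } j\ne i .
\]
\end{assumption}

Note that $\eta<1$, because $\eta N<|V_p|\le N$.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, for every fixed $g\ge1$,
\[
(c_g-o(1))\,N\;\le\;\mathbb{E}M_g\;\le\;\mathbb{E}D_g\;\le\;2N,
\qquad\text{where } c_g=(1-\eta)\,(a\eta e^{-b})^g>0 .
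\]
\end{theorem}

Theorem \ref{thm:main} contains Theorem 3.4 of \cite{zhang}. The hypothesis there is Assumption \ref{ass} with $a=1+\epsilon$, together with the same lower bound on the pairs outside $V_p$. (As in the proof there, one constant $b$ serves all peripheral nodes.) Here $a$ can be any positive number, and the pairs outside $V_p$ are unrestricted. The conclusion there is that the expected number of distinct $g$-dangling sets is $\Theta(N)$. Theorem \ref{thm:main} gives this whether ``distinct'' means unequal or disjoint.

\begin{remark}
The appendix of \cite{zhang} also requires each dangling set to lie in a component with at least $10g$ nodes. To meet this requirement, count tails with $10g$ in place of $g$ and keep the last $g$ nodes of each. These sets are $g$-dangling, are disjoint, and lie in components with more than $10g$ nodes. So the theorem holds for that definition too, with $c_{10g}$ in place of $c_g$.
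\end{remark}

\section{Tails attach to large components and create small eigenvalues.}\label{sec:more}

Whether a candidate is a tail does not depend on $G[U^c]$. We can therefore look at that subgraph first and choose where the roots should lie. Choosing its giant component gives the following statement, which is a by-product of the proof in \cite{zhang}.

\begin{proposition}\label{prop:giant}
Suppose that Assumption \ref{ass} holds and that, for a fixed $\epsilon>0$, $p_{ij}>(1+\epsilon)/N$ for all $i\ne j$. Then there is a $\gamma>0$ such that, for large $N$, the components with at least $\gamma N$ nodes contain a disjoint family of $g$-dangling sets whose expected size is at least $\gamma N$.
\end{proposition}

Proposition \ref{prop:giant} is the only place where this paper uses the giant component theorem. The next proposition turns dangling sets into eigenvalues. It is a case of the easy half of the higher-order Cheeger inequality \cite[Lemma 2.1]{lee}, and we include that argument for completeness.

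\begin{proposition}\label{prop:eigen}
If $g\ge2$ and a graph has $Q\ge1$ pairwise disjoint $g$-dangling sets, then
\[
\lambda_Q\le \frac{2}{2g-1}<\frac1{g-1}.
\]
\end{proposition}

Proposition \ref{prop:eigen} gives Theorem 3.5 of \cite{zhang} with $Q$ small eigenvalues in place of $Q/2$, and with no condition on the volume of the rest of the graph. Disjointness is implicit in that theorem, whose proof treats the normalized indicators of the sets as orthonormal.

\section{Discussion}

The simplification comes from choosing which dangling sets to count. Asking for a large component prevents overlaps, but it takes one argument to show this and another to show that the component is likely to be large. Asking for the body to be in $U$ and the root to be outside $U$ also prevents overlaps. This is a condition on labels only, so it changes the number of candidates by a constant factor and needs no probability estimate. It also shows that the threshold $a>1$ came from the method of proof.

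The same estimate could be applied to isolated paths, as in \cite{erdos}, since their ends satisfy Definition \ref{def:dangling}. Those sets disappear when small components are discarded, as they are in the experiments of \cite{zhang}. Tails take no more work, and they can be rooted anywhere outside $U$. Because only paths are counted, we do not claim that the constant $c_g$ is sharp.

\section{Appendix}

\subsection{Proof of Fact \ref{fact:tails} and Theorem \ref{thm:main}}

\begin{proof}
\emph{Disjointness.}
The body of a tail induces a path, and the only edge leaving it is $v_0v_1$. So the body is $g$-dangling, and it determines the tail. Since $v_0\notin U$, the body is a connected component of $G[U]$. Hence different tails have disjoint bodies. This proves Fact \ref{fact:tails}.

\emph{Lower bound.}
Fix $U\subset V_p$ with $m=\lceil\eta N\rceil$ nodes, and take $N$ large enough that $N>b$ and $m>g$. There are at least $(N-m)(m-g)^g$ candidates. A candidate is a tail when $g$ specified pairs are edges and the other pairs meeting its body, fewer than $gN$ in number, are not. All of these pairs meet $V_p$. By independence and Fact \ref{fact:tails},
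\begin{equation}\label{eq:count}
\mathbb{E}M_g\;\ge\;(N-m)(m-g)^g\Big(\frac aN\Big)^{g}\Big(1-\frac bN\Big)^{gN}=(c_g-o(1))\,N .
\end{equation}

\emph{Upper bound.}
The single edge $e$ leaving a dangling set lies on no cycle. The edges that lie on no cycle form a forest, so there are fewer than $N$ choices for $e$. The set is the component of $G-e$ containing one of the two ends of $e$. Hence $D_g\le2N$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:giant}}

We use the following theorem of \cite{erdos}. For every $c>1$ there is a $\beta>0$ such that the Erd\H{o}s--R\'enyi graph $G(n,c/n)$ has a component with at least $\beta n$ nodes, with probability tending to one.

\begin{proof}
Assumption \ref{ass} remains true when $\eta$ is decreased, so we may suppose that $(1-\eta)(1+\epsilon)>c$ for some $c>1$. Choose $U$ and $m$ as above, and let $n=N-m$. For large $N$, every edge probability is at least $c/n$, so $G[U^c]$ can be coupled to contain $G(n,c/n)$. Let $W$ be the union of the components of $G[U^c]$ with at least $\beta n$ nodes. Then $\mathbb{E}|W|\ge(1-o(1))\beta n$.

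For a fixed candidate, the event $v_0\in W$ depends only on pairs inside $U^c$. The event that the candidate is a tail depends only on pairs meeting $U$. The two events are therefore independent. Summing as in \eqref{eq:count}, the expected number of tails rooted in $W$ is at least
\[
\mathbb{E}|W|\,(m-g)^g\Big(\frac aN\Big)^{g}\Big(1-\frac bN\Big)^{gN}\ge(\beta c_g-o(1))\,N .
\]
Their bodies are disjoint and lie in components of $G$ with at least $\beta n$ nodes. Any positive $\gamma<\beta\min\{c_g,1-\eta\}$ works.
\end{proof}

\subsection{Proof of Proposition \ref{prop:eigen}}

\begin{proof}
Call the sets $S_1,\dots,S_Q$. For $x\in\mathbb{R}^Q$, let $f$ equal $x_l$ on $S_l$ and zero elsewhere, and put $y=\Delta^{1/2}f$. The degrees in each $S_l$ sum to $2g-1$, so $\|y\|^2=(2g-1)\|x\|^2$. In particular, these vectors $y$ form a space of dimension $Q$.

Let $B$ be the set of edges that leave some $S_l$. The function $f$ takes the same value at both ends of every other edge, so
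\[
y^TLy=\sum_{ij\in B}(f_i-f_j)^2\le2\sum_{ij\in B}(f_i^2+f_j^2)=2\|x\|^2=\frac{2}{2g-1}\|y\|^2 .
\]
The second equality holds because exactly one edge of $B$ meets each $S_l$, and it has one end there. The Courant--Fischer theorem says that $\lambda_Q$ is the minimum, over subspaces of dimension $Q$, of the largest value of $y^TLy/\|y\|^2$ on the subspace. Hence $\lambda_Q\le 2/(2g-1)$.
\end{proof}

\end{document}
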